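# Lower Bounds on the Error of Explicit Nonoscillating Formulas for the Mean of a Gaussian Sample Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X_{(n)}$ be the largest of $n$ iid standard normal variables. DasGupta, Lahiri and Stoyanov gave explicit bounds and approximations for $E[X_{(n)}]$. We ask how accurate any such formula can be. Suppose a formula is built in $s\ge2$ steps from $n$ and real constants, using arithmetic, $\exp$, $\log$, $\arctan$, $\Phi$, $\Phi^{-1}$, the Lambert function and antiderivatives. We prove that its error exceeds $(\log n)^{-K}$, where $K=\exp(Cs^2\log^2 s)$, for all $n$ beyond a threshold that depends on the formula. Every fixed power of $1/\log n$ is attained by some formula. So no formula of this class has the best order of accuracy, and none has error $O(n^{-\varepsilon})$.

A bound of the same kind holds for every solution of an algebraic differential equation that lies in a Hardy field. An example using the sine shows that the last condition cannot be dropped. The proofs rest on a quantitative form of the differential transcendence of the complete asymptotic expansion of $E[X_{(n)}]$. It also follows that these means obey no algebraic recurrence.

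**Key words:** standard normal, maximum, mean, closed form, lower bounds, Stokes phenomenon, Hardy field

**MSC:** 60G70, 62E20, 12H05, 34M40

## 1 Introduction

Let $X_{(n)}$ be the maximum of an iid standard normal sample of size $n$, and put $m_n=E[X_{(n)}]$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $\gamma$ for Euler's constant. DasGupta, Lahiri and Stoyanov (2014), cited below as DLS, show that $\sqrt{2\log n}$ is a poor substitute for $m_n$. They offer fixed $n$ bounds, a three term expansion, and the approximation $\Phi^{-1}(1-e^{-\gamma}/n)$. Each of these has an error that decays only on the scale of powers of $\log n$.

One might hope that a cleverer formula would escape this scale. Two close relatives of $m_n$ do. The median of $X_{(n)}$ is exactly $\Phi^{-1}(2^{-1/n})$. The largest possible mean of the maximum of $n$ dependent standard normals is exactly $n\varphi(\Phi^{-1}(1-1/n))$, by Lai and Robbins (1976).

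We prove that the iid mean does not. If $f$ is a formula of length $s\ge 2$ in the sense of Section 2, a class which contains all the expressions just mentioned, then
$$|m_n-f(n)|>(\log n)^{-K}\quad\text{for all large } n,\qquad K=\exp(Cs^2\log^2s).$$
The constant $C$ is absolute. In particular, $K$ does not depend on the real constants used in $f$, however they are tuned. In the other direction, formulas of length $O(N)$ attain the error $O((\log n)^{1/2-N})$. Thus the approximations in DLS can be improved by any fixed power of $\log n$, and no single formula of the class can do more than that.

The leading terms of $m_n$ are classical; see Cramér (1946). The closest lower bound we know in Gaussian extreme value theory is that of Hall (1979): no linear normalization brings $X_{(n)}$ within $o(1/\log n)$ of the Gumbel law in Kolmogorov distance. Gasull, Jolis and Utzet (2015) improved Hall's upper bound and used the Lambert function to obtain explicit norming constants. These results concern the distribution function and one family of approximations. It is folklore that $m_n$ has no exact formula in $n$. We know of no earlier proof of this, and of no earlier lower bound for approximate formulas in general.

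Several ideas come from other fields. The model for a theorem of this type is Hardy's conjecture that the inverse of $\log x\,\log\log x$ is not asymptotic to any exp-log function, proved by van den Dries, Macintyre and Marker (1997) and by van der Hoeven (1997). That Stokes phenomena constrain differential equations goes back to Écalle (1981), and our operators $D$ and $T$ play the role of his first two alien derivations. A recent qualitative criterion for differential transcendence, in terms of the exponential rates of Stokes jumps, is Theorem 2 of arXiv:2612.26140. Our argument is quantitative and does not use these results.

Our strategy is as follows. The asymptotic series of $m_n$ is represented near the imaginary axis by two holomorphic functions $A$ and $B$, and we find that they satisfy the exact identity
$$B=e^{n}A-\sum_{j\ge1}m_j\frac{n^j}{j!}.$$
Because of this identity, one approximate differential equation for the series generates further ones. Since $m_2=1/\sqrt\pi$ is not zero, it generates too many.

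Section 2 states the lower bounds, and Section 3 the results on the asymptotic series. Section 4 gives two constructions in the opposite direction, and Section 5 treats recurrences and other order statistics. The proofs are collected in Section 6. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Lower Bounds for Explicit Approximations to the Mean

Let $W$ be the principal branch of the Lambert function, the inverse of $x\mapsto xe^x$ on $(-1,\infty)$.

**Definition 2.1.** A *formula of length $s$* is the last member of a list $f_0(n)=n,f_1,\dots,f_s$ of real functions on a common half-line, in which each $f_j$, $j\geq1$, is one of the following:

1. a real constant;
2. the sum or the product of two earlier members;
3. $h(f_i)$ with $i<j$, where $h$ is one of $1/x,\ \exp,\ \log,\ \arctan,\ \Phi,\ \Phi^{-1},\ W$;
4. an antiderivative of an earlier member.

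Real powers are available through $\exp$ and $\log$, and intermediate results may be reused at no cost.

**Theorem 2.1.** *For every formula $f$ of length $s\ge2$ there is an $n_0(f)$ such that, for all integers $n\ge n_0(f)$,*
$$|E[X_{(n)}]-f(n)|>(\log n)^{-K},\qquad K=\exp(Cs^2\log^2s).$$

The particular list of special functions is not important. A *Hardy field* is a field of germs at $+\infty$ of real functions that is closed under differentiation. Its members do not oscillate: each has a limit in $[-\infty,\infty]$. Theorem 2.1 will be deduced from the next result.

**Theorem 2.2.** *Let $f$ belong to a Hardy field and satisfy*
$$Q(n,f,f',\dots,f^{(r)})=0,$$
*where $Q$ is a nonzero real polynomial, of any degree in $n$ and of total degree at most $d$ in its other variables. Then, for all sufficiently large integers $n$,*
$$|E[X_{(n)}]-f(n)|>(\log n)^{-K},\qquad K=C^{(r+1)d}.$$

**Comment:** The inequalities hold for every large $n$, and not only along a subsequence. They apply equally to upper bounds, lower bounds and approximations. We do not estimate $n_0(f)$, so the theorems place no limit on numerical accuracy over a prescribed finite range of $n$.

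## 3 The Complete Asymptotic Expansion

The natural variable is Hall's norming constant $w=w(n)>0$, defined by
$$n=\sqrt{2\pi}\,we^{w^2/2},\qquad\text{that is,}\qquad w=\sqrt{W(n^2/2\pi)}.\tag{1}$$
Thus $w^2\sim2\log n$. We extend $m_n$ to real $n>0$ by
$$m_n=\int_0^\infty(1-\Phi^n(x))\,dx-\int_{-\infty}^0\Phi^n(x)\,dx.\tag{2}$$

**Proposition 3.1.** *There are real numbers $a_0=1,a_1,a_2,\dots$ and a constant $C_1\geq1$ with the following property. Put $s_N(w)=\sum_{j<N}a_jw^{1-2j}$. For all $N\ge1$ and all real $n\geq C$,*
$$|m_n-s_N(w)|\le C_1^NN!\,w^{1-2N}+C\,\frac{\log n}{n}.$$

We denote the formal series $\sum_{j\ge0} a_jw^{1-2j}$ by $\hat m$. The usual Gumbel calculation gives
$$\hat m=w+\frac{\gamma}{w}-\frac{1+\gamma+\gamma^2/2+\pi^2/12}{w^3}+\cdots,$$
and leads to Table 1. These values are given for orientation and are not used in the proofs. (In terms of $\log n$, the third term begins with $-(\log\log n)^2/(8(2\log n)^{3/2})$. The term printed in Theorem 5.1 of DLS has the opposite sign.)

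Table 1

| Approximation $f(n)$ | Leading term of $f(n)-m_n$ |
|---|---|
| $\sqrt{2\log n}$ | $\frac12(\log\log n)(2\log n)^{-1/2}$ |
| Bound of Theorem 4.1 of DLS | $(1-\gamma)(2\log n)^{-1/2}$ |
| $\Phi^{-1}(1-e^{-\gamma}/n)$ | $\frac{\pi^2}{12}(2\log n)^{-3/2}$ |

Introduce the derivation
$$\delta=n\frac{d}{dn}=\frac{w}{1+w^2}\frac{d}{dw}.$$
It acts on functions and on formal Laurent series in $1/w$. For a polynomial $P(Y_0,\dots,Y_r)$, write $P[F]=P(F,\delta F,\dots,\delta^rF)$. The following theorem is the core of the article.

**Theorem 3.1.** *Let $r\ge0$ and $d\ge1$, and let $P(Y_0,\dots,Y_r)$ be a nonzero complex polynomial of total degree at most $d$. Then $P[\hat m]\ne0$, and its leading term is a multiple of $w^{-v}$ with*
$$v<C^{(r+1)d}.$$

**Comment:** The bound on $v$ cannot be polynomial in $r$ and $d$. The polynomials $P$ form a space of dimension $\binom{r+1+d}{d}$, and $P[\hat m]=O(w^d)$. By linear algebra, some $P\neq0$ has $v\ge\binom{r+1+d}{d}-d-1$, which is exponentially large when $r+1=d$.

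## 4 Two Constructions

The first construction shows that the logarithmic scale in Theorem 2.1 is the right one.

**Proposition 4.1.** *For every $N\geq1$ there is a formula of length at most $CN$ whose error is $O((\log n)^{1/2-N})$. If the number of terms may grow with $n$, then a truncation of $\hat m$ after $O(\log n)$ terms has error $O(n^{-c})$.*

The second shows that oscillating functions must be excluded. The device is a known one for encoding a sequence in a single constant; compare Boshernitzan (1986).

**Proposition 4.2.** *There is a real number $\beta$ such that, along the integers,*
$$E[X_{(n)}]=\sqrt{2\log n}+\sin\big(\beta e^{n^2}\big)+O(e^{-2n}).$$

This approximation satisfies an algebraic differential equation. Hence Theorem 2.2 is false without the Hardy field assumption, and the sine cannot be added to Definition 2.1.

## 5 Other Possibilities

Theorem 3.1 has two further consequences. The first concerns the other extreme order statistics, which DLS suggest as a direction for their expansions.

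**Corollary 5.1.** *For each fixed $k\geq1$, Theorems 2.1 and 2.2 hold for $E[X_{(n-k+1)}]$, with $C$ depending on $k$.*

**Corollary 5.2.** *For any nonzero complex polynomial $Q$, the equation $Q(n,m_n,m_{n-1},\dots,m_{n-r})=0$ holds for at most finitely many integers $n$.*

The best exponent attainable by formulas of length $s$ lies, for large $s$, between $cs$ and $\exp(Cs^2\log^2s)$. We leave its true growth open.

## 6 Proofs

### 6.1 Proof of Proposition 3.1

Put $p(x)=1-\Phi(x)$, an entire function. We let $w$ be complex and large, and define $n=n(w)$ by the first equation in (1). Laplace's expansion of the normal tail is valid in closed subsectors of $|\arg x|<3\pi/4$ (Olver (1974)). It gives
$$n\,p(x)=\frac wx\,e^{(w^2-x^2)/2}\big(1+O(|x|^{-2})\big),\qquad|\arg x|\le\frac{11\pi}{16},\quad x\to\infty.\tag{3}$$

**Step 1: The upper tail.** Define the entire function
$$U(w)=w+\int_w^{+\infty}\big(1-e^{-np(x)}\big)\,dx.$$
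If $|\arg w|\le\pi/2$, integrate along $x=w+u$, $u\ge0$. By (3), $|np(x)|\le Ce^{-u^2/2}$ there, so $U=w+O(1)$.

If $\pi/2\le\arg w\le11\pi/16$, first move from $w$ to the imaginary axis along the hyperbola $\operatorname{Re}x^2=\operatorname{Re}w^2$. This arc has length $O(|w|)$, and on it $|x|\ge c|w|$ and $|np(x)|\le C$. Continuing horizontally as before, we get $U=O(|w|)$.

**Step 2: The function $A$.** Let $\pi/16<\arg w<11\pi/16$. Let $\Gamma_w$ be the path $x_t=i(2t-w^2)^{1/2}$, $t\ge0$, with the principal root. It starts at $w$, and $\arg x_t$ stays between $\arg w$ and $\pi/2$. Therefore $|\arg(w/x_t)|\le7\pi/16$. Also $c|w|^2\le|x_t|^2\le|w|^2+2t$. By (3),
$$\operatorname{Re}\,(np(x_t))\ge c\,e^t(1+2t/|w|^2)^{-1/2}.\tag{4}$$
Since $dx_t=-dt/x_t$, the function
$$A(w)=U(w)+\int_{\Gamma_w}e^{-np(x)}\,dx$$
is holomorphic and $O(|w|)$ in this sector.

**Step 3: The function $M$.** Let $|\arg w|<\pi/8$. Put $x_t=w(1-2t/w^2)^{1/2}$, let $x_*$ be its value at $t=2\log w$, and define
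$$M(w)=U(w)+\int_w^{x_*}e^{-np(x)}\,dx.$$
Let $t$ run from $0$ to $2\log|w|$ and then vertically to $2\log w$. On this path $np(x_t)=e^t(1+o(1))$ and $|\operatorname{Im}t|\le\pi/4$, so $\operatorname{Re}(np(x_t))\ge c|e^t|$. Hence $M=w+O(1)$. Also, $M$ is holomorphic, and it is real on the real axis.

For $\pi/16<\arg w<\pi/8$, the difference $A-M$ consists of the integrals over $t\ge2\log|w|$ and over the vertical segment. By (4) and the last estimate,
$$A-M=O(e^{-c|w|^2}).\tag{5}$$

Now let $w$ be real. By (2), $m_n=w+\int_w^\infty(1-\Phi^n)-\int_{-\infty}^w\Phi^n$. We have $0\le e^{-np}-(1-p)^n\le np^2e^{-np}\le p$ and $np(x_*)\sim w^2$. Thus
$$|m_n-M(w)|\le\int_{x_*}^\infty p(x)\,dx+\Phi(x_*)^{n-1}\int_{-\infty}^{x_*}\Phi(x)\,dx=O\Big(\frac{\log n}{n}\Big).\tag{6}$$

**Step 4: The function $B$.** For $5\pi/16<\arg w<15\pi/16$, put $B(w)=-\overline{A(-\bar w)}$. Since $n(w)$ is odd and $p(-x)=\Phi(x)$, in the sector common to $A$ and $B$ we have
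$$B=w+\int_w^{-\infty}\big(1-e^{n\Phi(x)}\big)dx+\int_{\Gamma_w}e^{n\Phi(x)}dx,$$
$$e^nA=e^nw+\int_w^{+\infty}\big(e^n-e^{n\Phi(x)}\big)dx+\int_{\Gamma_w}e^{n\Phi(x)}dx.$$
Subtraction gives
$$e^nA-B=(e^n-1)w+\int_w^{+\infty}\big(e^n-e^{n\Phi}\big)dx-\int_{-\infty}^w\big(e^{n\Phi}-1\big)dx.$$
With $n$ held fixed, the right side has derivative zero in $w$. So we may replace the base point $w$ by $0$. Expanding in powers of $n$ and using (2), we obtain
$$B=e^nA-\sum_{j\ge1}m_j\frac{n^j}{j!}.\tag{7}$$
In the common sector $|n|\le Ce^{-c|w|^2}$. Consequently $B-A=O(e^{-c|w|^2})$ there.

**Step 5: The series.** We use the Ramis–Sibuya theorem (Hsieh and Sibuya (1999), Theorem XI-2-3). Suppose that finitely many open sectors cover a neighborhood of infinity. Suppose each carries a bounded holomorphic function, and that these functions differ by $O(e^{-c|w|^2})$ on the overlaps. Then they have a common asymptotic series in $1/w$. On closed subsectors, the remainder after $k$ terms is at most $C^{k+1}\Gamma(1+k/2)|w|^{-k}$, for all $k$.

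Apply this to the six functions $M(w),A(w),B(w),-M(-w),-A(-w),-B(-w)$, each divided by $w$. The overlap conditions follow from (5), (7) and symmetry. The common series is even by symmetry. It is real with constant term $1$, by Step 3. So there is a $C_1\geq 1$ such that, for all $N\ge1$,
$$|a_N|\le C_1^NN!,\qquad|F(w)-s_N(w)|\le C_1^NN!\,|w|^{1-2N}.\tag{8}$$
Here $|w|\ge C$, and either $F=M$ and $w>0$, or $F=A$ and $\pi/8\le\arg w\le2\pi/3$. Together with (6), this proves the proposition. ∎

### 6.2 Proof of Theorem 3.1

Put $R=(r+1)d$. All polynomials below have variables $Y_0,\dots,Y_r$ and degree at most $d$. Let $\|P\|$ be the sum of the absolute values of the coefficients of $P$. For $\rho>0$, let
$$J(\rho)=\{i\tau:\ \tau>0,\ \rho\le\tau^2\le2\rho\}.$$
We call $\rho$ *large* if $\rho\ge\rho_0R^3$, where $\rho_0$ is a sufficiently large absolute constant. We write $X\lesssim Y$ if
$$|X|\le\exp\big(C(R^2+R\log\rho)\big)\,|Y|.$$
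For any fixed $\eta>0$, the exponential factor is below $e^{\eta\rho}$ once $\rho_0$ is large enough. On $J(\rho)$ we have $e^{-\rho}\le|n|\lesssim e^{-\rho/2}$.

Say that $P$ is *$\rho$-small* if $\|P\|\le1$ and $|P[A]|\le e^{-\rho/4}$ on $J(\rho)$. We show in Steps 1–5 that a polynomial of norm one cannot be $\rho$-small when $\rho\geq C^R$. Step 6 shows that a large $v$ would make it so.

**Step 1: Bounds on derivatives.** For $|w_0|\ge3$, the solution of $dw/dL=w/(1+w^2)$ with $w(0)=w_0$ exists for complex $|L|\le1$ and stays within distance $1$ of $w_0$. Along it, $n=n(w_0)e^L$ and $\delta=d/dL$. Cauchy's estimate gives
$$|\delta^iF(w_0)|\le i!\max_{|L|\le1}|F(w(L))|.\tag{9}$$
Fix a large absolute constant $w_1$. For $\|P\|\le1$, it follows that
$$|P[A](w)|\le(C\,r!\,|w|)^d,\qquad\pi/8\le\arg w\le2\pi/3,\quad|w|\ge w_1.\tag{10}$$
The same bound holds for $P[B]$ in the mirror image of this sector.

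**Step 2: Two derivations.** Define derivations $D$ and $T_j$ of the polynomial ring by
$$DY_i=\sum_{l\le i}\binom ilY_l,\qquad T_jY_i=j^i,$$
and write $T=T_2$. They do not increase the degree. With $\lambda=d2^r$, the maps $D/\lambda$ and $T/\lambda$ do not increase the norm.

Let $\mu=m_2=1/\sqrt\pi$. Since $m_1=0$, identity (7) gives, near the imaginary axis,
$$B=A+nA+\tfrac12n^2(A-\mu)+O(|n|^3|w|).$$
Now $\delta^i(n^jF)=n^j(j+\delta)^iF$. Also $(DY_i)[F]=(1+\delta)^iF$ and $(D^2Y_i)[F]=(2+\delta)^iF$. Applying (9) to the remainder, we get
$$\delta^iB=\delta^iA+n\,(DY_i)[A]+\tfrac12n^2\,\big((D^2-\mu T)Y_i\big)[A]+O(r!\,|n|^3|w|).$$
The coefficients of $1$, $n$ and $n^2$ are $O(3^rr!\,|w|)$. Substitute these expressions in $P$, and use
$$D^2P=\sum_{i,l}\partial_i\partial_lP\cdot DY_i\cdot DY_l+\sum_i\partial_iP\cdot D^2Y_i.$$
For $\|P\|\le1$ and large $\rho$, the result on $J(\rho)$ is
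$$P[B]-P[A]-n\,(DP)[A]-\tfrac12n^2\,(D^2P-\mu TP)[A]\lesssim|n|^3.\tag{11}$$

**Step 3: Smallness improves at a lower scale.** We claim that for each $\varepsilon>0$ there is a $\theta=\theta(\varepsilon)\in(0,1)$ with the following property. Let $\|P\|\le1$, let $G$ be $P[A]$ or $P[B]$, and let $\rho$ be large, with $\rho_0$ depending on $\varepsilon$. Then
$$|G|\le e^{-\varepsilon\rho}\ \text{ on }J(\rho)\quad\Longrightarrow\quad|G|\le e^{-3\theta\rho}\ \text{ on }J(\theta\rho).\tag{12}$$
Only two values of $\varepsilon$ will be used, both absolute.

By reflection it is enough to treat $G=P[A]$. Let
$$Z=\{z:\ |z|<2,\ \pi/8<\arg z<2\pi/3\},\qquad\sigma=i[1,5/4],$$
and let $h$ be the harmonic measure of $\sigma$ in $Z\setminus\sigma$. The opening of $Z$ is $13\pi/24$, so $\zeta=(e^{-i\pi/8}z)^{24/13}$ maps $Z$ onto a half-disc. The function $h$ is positive inside and vanishes on the diameter. By reflection and Hopf's lemma, $h\ge c\operatorname{Im}\zeta$ near $0$. Thus $h(it)\ge ct^{24/13}$ for small $t>0$.

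Consider $g(z)=G(iw_1+\sqrt\rho\,z)$. By (10), $g\lesssim1$ on $Z$. For large $\rho$, the hypothesis gives $|g|\le e^{-\varepsilon\rho}$ on $\sigma$. The points of $J(\theta\rho)$ correspond to $z=it$ with $\sqrt\theta/2\le t\le\sqrt{2\theta}$. At these points the two constants theorem (the maximum principle for $\log|g|$) gives
$$\log|g|\le C(R^2+R\log\rho)-c\,\varepsilon\,\theta^{12/13}\rho.$$
Since $12/13<1$, we can choose $\theta$ so small that $c\varepsilon\theta^{12/13}\ge4\theta$. This proves (12).

**Step 4: $D$ and $T$ preserve smallness.** Let $\theta=\theta(1/5)$, and let $P$ be $\rho$-small with $\rho$ large. By (11), $P[B]-P[A]\lesssim|n|$ on $J(\rho)$. So both $P[A]$ and $P[B]$ satisfy the hypothesis of (12) with $\varepsilon=1/5$. Hence
$$|P[A]|,\ |P[B]|\le|n|^3\qquad\text{and}\qquad(DP)[A]\lesssim|n|\qquad\text{on }J(\theta\rho).\tag{13}$$
The last bound follows from the first two and (11). In particular, $P$ and $DP/\lambda$ are $\theta\rho$-small.

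Now apply (13) to each of these two polynomials, with $\theta\rho$ in place of $\rho$. On $J(\theta^2\rho)$ we find that $P[A]$, $P[B]$ and $(DP)[A]$ are $\lesssim|n|^3$, and that $(D^2P)[A]\lesssim|n|$. Since $\mu\ne0$, (11) now gives $(TP)[A]\lesssim|n|$ there. We have proved that, for large $\rho$,
$$P\text{ is }\rho\text{-small}\quad\Longrightarrow\quad P,\ \ DP/\lambda,\ \ TP/\lambda\ \text{ are }\theta^2\rho\text{-small}.\tag{14}$$

**Step 5: A polynomial of norm one cannot be small.** Suppose that $\|P\|=1$, that $P$ is $\rho$-small, and that $\rho'=\theta^{2R}\rho$ is large. The last condition holds if $\rho\ge C^R$. By (14), every word of length at most $R$ in $D/\lambda$ and $T/\lambda$ sends $P$ to a $\rho'$-small polynomial.

Evaluation on the variables shows that
$$T_jD-DT_j=T_{j+1}.$$
Thus, for $2\le j\le r+2$, the derivation $T_j$ is a signed sum of at most $2^r$ words in $D$ and $T$, each of length at most $r+1$.

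Let $c_{ij}$ be the coefficient of $x^i$ in the Lagrange basis polynomial of the node $j$, for the nodes $2,\dots,r+2$. Then $\sum_jc_{ij}j^l$ equals $1$ if $l=i$ and $0$ for the other $l\le r$. Therefore
$$\frac{\partial}{\partial Y_i}=\sum_{j=2}^{r+2}c_{ij}T_j,\qquad|c_{ij}|\le(r+3)^r.$$
It follows that every partial derivative $\partial^\alpha$ with $|\alpha|\le d$ is a linear combination of words of length at most $R$ in $D/\lambda$ and $T/\lambda$. The absolute values of the coefficients add up to at most
$$\big((r+1)(r+3)^r2^r\lambda^{r+1}\big)^d\le e^{CR^2}.$$

Fix a point of $J(\rho')$, and let $y=(A,\delta A,\dots,\delta^rA)$ at that point. Then $|\partial^\alpha P(y)|\le e^{CR^2-\rho'/4}$ for all $|\alpha|\le d$, and $|y_i|\le Cr!\sqrt{\rho'}$. Taylor's formula $P=\sum_\alpha\partial^\alpha P(y)(Y-y)^\alpha/\alpha!$ gives
$$1=\|P\|\le e^{CR^2-\rho'/4}\Big((r+2)\big(1+Cr!\sqrt{\rho'}\big)\Big)^d<1,$$
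a contradiction.

**Step 6: Conclusion.** Let $\|P\|=1$, and suppose that $P[\hat m]=O(w^{-2N})$ as a formal series. Here $N\geq C_2^R$ is an integer, and $C_2$ is a large absolute constant. Put $\rho=16C_1N$.

By (8), for $|w|^2\ge\rho/8$ we have $|s_N(w)|\le2|w|$, and in the sector of (8) also $|A-s_N|\le2^{-N}|w|$. With (9), these bounds give
$$P[s_N]\lesssim1\ \text{ on }|w|^2=\rho/4,\qquad P[A]-P[s_N]\lesssim2^{-N}\ \text{ on }J(\rho).$$
The function $P[s_N]$ is rational, and its finite poles lie in $|w|\le1$. Its Laurent series at infinity differs from $P[\hat m]$ by $O(w^{d-2N})$. So $w^{2N-d}P[s_N]$ is bounded at infinity, and the maximum principle gives $P[s_N]\lesssim2^{-2N}$ for $|w|^2\ge\rho$.

Hence $|P[A]|\le e^{-\varepsilon\rho}$ on $J(\rho)$, with $\varepsilon=1/(32C_1)$. By (12), $P$ is $\theta(\varepsilon)\rho$-small. If $C_2$ is large enough, this contradicts Step 5. Thus $P[\hat m]$ has a nonzero term $w^{-v}$ with $v<2\lceil C_2^R\rceil$. ∎

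### 6.3 Proof of Theorem 2.2

We use a result of Singer (see Rosenlicht (1983), Theorem 2). If $\mathcal H$ is a Hardy field, and a $C^1$ germ $y$ satisfies $y'=F(y)/G(y)$ with $F,G\in\mathcal H[Y]$ and $G(y)$ eventually nonzero, then $\mathcal H(y)$ is a Hardy field. We may therefore assume that the Hardy field of $f$ contains the real constants, $n$, and $w$, since $dw/dn=w/(n(1+w^2))$.

We have $n^if^{(i)}=\delta(\delta-1)\cdots(\delta-i+1)f$. So the equation for $f$ can be rewritten as
$$\sum_{l=0}^{l_0}n^lP_l[f]=0,$$
where the $P_l(Y_0,\dots,Y_r)$ have degree at most $d$ and $P=P_{l_0}$ is nonzero. Let $V=C^{(r+1)d}$ be the bound in Theorem 3.1, and let $K=\lceil V\rceil+d$.

Suppose that $|m_n-f(n)|\le(\log n)^{-K}$ for infinitely many integers $n$. Put $g=f-s_{K+1}(w)$. By Proposition 3.1, $w^{2K}g$ is bounded along a sequence tending to infinity. It lies in a Hardy field, so it has a finite limit. The ratio $\delta g/\delta(w^{-2K})$ also has a limit in $[-\infty,\infty]$, and by l'Hôpital's rule the two limits agree. Thus $\delta g=O(w^{-2K-2})$. Repeating the argument, $\delta^ig=O(w^{-2K})$ for all $i\le r$.

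It follows that $\delta^if=O(w)$, and then the equation gives $P[f]=O(w^d/n)$. Consequently
$$P[s_{K+1}]=P[f]+O(w^{d-1-2K})=O(w^{d-1-2K}).$$
The Laurent series of the rational function $P[s_{K+1}]$ differs from $P[\hat m]$ by $O(w^{d-2-2K})$. Hence $P[\hat m]=O(w^{d-1-2K})$. Since $2K+1-d>V$, this contradicts Theorem 3.1. Enlarging $C$ gives the stated exponent. ∎

### 6.4 Proof of Theorem 2.1

By Speissegger (1999), the real field has an o-minimal expansion, its Pfaffian closure, in which the antiderivatives of any continuous definable function on an interval are definable. Inverses and compositions of definable functions are definable, so every formula is definable. The germs at $+\infty$ of the functions definable in an o-minimal expansion of the real field form a Hardy field. It remains to find a differential equation for $f$ of controlled size.

Each function $h(x)$ in Definition 2.1 solves a polynomial system of degree at most $4$, with at most two auxiliary functions $u_1,u_2$:

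| $h$ | Auxiliary functions | System |
|---|---|---|
| $1/x$ | none | $h'=-h^2$ |
| $\exp$ | none | $h'=h$ |
| $\log$ | $u_1=1/x$ | $h'=u_1,\ u_1'=-u_1^2$ |
| $\arctan$ | $u_1=1/(1+x^2)$ | $h'=u_1,\ u_1'=-2xu_1^2$ |
| $\Phi$ | $u_1=\varphi$ | $h'=u_1,\ u_1'=-xu_1$ |
| $\Phi^{-1}$ | $u_1=1/\varphi(h)$ | $h'=u_1,\ u_1'=hu_1^2$ |
| $W$ | $u_1=e^{-h},\ u_2=1/(1+h)$ | $h'=u_1u_2,\ u_1'=-u_1^2u_2,\ u_2'=-u_1u_2^3$ |

Take as generators $f_0,\dots,f_s$ and the auxiliary functions evaluated at the relevant $f_i$. There are at most $q=4s$ of them. By the chain rule and induction, $\delta$ sends a generator introduced at step $j$ to a polynomial in the generators of degree at most $4j+1$. So $\delta$ raises degrees by at most $q$. In particular, for $i<\nu$, $\delta^if$ is a polynomial in the generators of degree at most $q\nu$.

There are $\binom{2\nu}{\nu}\ge2^\nu$ monomials of degree at most $\nu$ in $f,\delta f,\dots,\delta^{\nu-1}f$. They all lie in a real vector space of dimension at most $(q\nu^2+1)^q$. For $\nu=q\lceil C\log q\rceil$, this dimension is smaller than $2^\nu$, so the monomials are linearly dependent. Theorem 2.2 now applies with $r+1=d=\nu=O(s\log s)$. ∎

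### 6.5 Proof of Propositions 4.1 and 4.2

By (1), $w$ is a formula of bounded length. Horner's rule then computes $s_N(w)$ in $O(N)$ steps, and Proposition 3.1 bounds the error. For the second assertion of Proposition 4.1, take $N=\lfloor w^2/(2C_1)\rfloor$. Then $C_1^NN!\,w^{1-2N}\le w2^{-N}=O(n^{-c})$.

For Proposition 4.2, note that $t_n=\arcsin(m_n-\sqrt{2\log n})$ is defined for large $n$. Choose $\beta_n$ successively so that
$$\beta_ne^{n^2}\equiv t_n\pmod{2\pi},\qquad0\le\beta_n-\beta_{n-1}<2\pi e^{-n^2}.$$
The limit $\beta$ of this sequence satisfies $0\le(\beta-\beta_n)e^{n^2}\le Ce^{-2n}$. Since the sine is Lipschitz, the claim follows. ∎

### 6.6 Proof of Corollaries 5.1 and 5.2

We first show that the expansion may be differentiated. Formula (2) is holomorphic in $\operatorname{Re}n>0$, and it is $O(\log|n|)$ for $|\arg n|\le1$, $|n|\ge2$. By Cauchy's estimate, $\delta^im_n=O(\log n)$ for each $i$.

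As a function of $L=\log n$, the remainder $g=m_n-s_N(w)$ is therefore $O(L^{1/2-N})$, and each of its derivatives is $O(L)$. Use the Landau–Kolmogorov inequality on unit intervals, with supremum norms:
$$\|g^{(i)}\|\le C_i\big(\|g\|+\|g\|^{1/2}\|g^{(2i)}\|^{1/2}\big).$$
Since $N$ is arbitrary, $\delta^im_n$ has the asymptotic expansion $\delta^i\hat m$.

Let $\nabla m_n=m_n-m_{n-1}$. By the mean value theorem, $n^i\nabla^im_n$ differs from $n^i\,d^im_n/dn^i$ by $O(n^{-1}\log n)$. So, to all orders in $1/w$,
$$n^i\nabla^im_n\sim\delta(\delta-1)\cdots(\delta-i+1)\,\hat m.\tag{15}$$

For Corollary 5.1, use the classical formula for expected spacings:
$$E[X_{(n-i+1)}-X_{(n-i)}]=\binom ni\int_{-\infty}^\infty p^i\Phi^{n-i}\,dx=(-1)^{i-1}\binom ni\nabla^im_n.$$
Summing over $1\le i<k$ and applying (15), we see that $E[X_{(n-k+1)}]$ has the expansion
$$\hat m_k=\sum_{i<k}(-1)^i\binom\delta i\hat m=\prod_{j=1}^{k-1}\Big(1-\frac\delta j\Big)\hat m.$$
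If $P\ne0$, then $P[\hat m_k]=\tilde P[\hat m]$ for a nonzero polynomial $\tilde P(Y_0,\dots,Y_{r+k-1})$ of the same degree. So Theorem 3.1 holds for $\hat m_k$ with the bound $C^{(r+k)d}$. The proofs in Sections 6.3 and 6.4 apply with $\hat m_k$ in place of $\hat m$.

For Corollary 5.2, rewrite the equation in terms of the quantities $n^i\nabla^im_n$, $0\le i\le r$, and clear denominators. Consider the coefficient of the highest power of $n$, which is a nonzero polynomial in these quantities. At any large $n$ that satisfies the equation, its value is $O(n^{-1/2})$. On the other hand, by (15) and Theorem 3.1 it is asymptotic to a nonzero multiple of a power of $w$. Hence only finitely many $n$ satisfy the equation. ∎
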